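# MAXIMUM LIKELIHOOD ESTIMATION FOR THE 100 SWISS FRANCS PROBLEM WITH A LIGHT DIAGONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $n\times n$ table with $s$ on the diagonal and $t$ elsewhere, where $0\le s<t$. For all $n$ and $r$ we find every maximum likelihood estimate among the probability matrices of rank at most $r$. The case $r=2$ proves a conjecture of Zhu, Jiang and Gao. For $r\ge2$ and $n\ge 2(r-1)$ we also compare this model with the latent class model with $r$ classes. In that range, if $s=0$, the two models have the same maximum likelihood exactly when a Hadamard matrix of order $r$ exists.

## 1. Introduction

An $n\times n$ table of counts $(u_{ij})$ assigns to each probability matrix $P=(p_{ij})$ the likelihood
$$L(P)=\prod_{i,j}p_{ij}^{u_{ij}},$$
and a maximum likelihood estimate in a model is a point of the model where $L$ is largest. We study two models. The determinantal model $\mathcal V_r$ consists of the probability matrices of rank at most $r$. The latent class model $\mathcal M_r\subseteq\mathcal V_r$ consists of those that are sums of at most $r$ nonnegative matrices of rank one. In both, $L$ can have many local maxima, and a global maximum is hard to certify.

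Our tables have one count $s$ on the diagonal and a larger count $t$ off it. Section 2 describes the estimates in $\mathcal V_r$ for every size and rank, and Sections 3 and 4 give the proof. Section 5 asks when these estimates belong to $\mathcal M_r$, for $n\ge2(r-1)$.

## 2. The 100 Swiss Francs Problem with a Light Diagonal

For real $s\ge0$ and $t>0$, and with $0^0=1$, let
$$L_{s,t}(P)=\prod_{i=1}^n p_{ii}^{\,s}\times\prod_{i\ne j}p_{ij}^{\,t}.$$
Sturmfels' 100 Swiss Francs problem is to maximize $L_{4,2}$ on $\mathcal V_2$ for $n=4$; see [5] for its statistical background. Zhu, Jiang and Gao [11] solved it and asked how the solution depends on $n$, $s$ and $t$. For $n=4$ and $r=2$, Merberg [10] extended their argument to $1<s/t<2.76$, and Hauenstein, Rodriguez and Sturmfels [6, Theorem 4.4] treated all $s>t$ by certified numerical computation. For $s\le t$, an answer of a different shape was proposed in [11, Conjecture 13].

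**Conjecture 1** (Zhu, Jiang and Gao). *For $n\ge2$ and $0<s\le t$, the function $L_{s,t}$ attains its maximum on $\mathcal V_2$ at*
$$\frac1{n^2}\begin{pmatrix}\frac{2s}{s+t}&1&\cdots&1&\frac{2t}{s+t}\\ 1&1&\cdots&1&1\\ \vdots&\vdots&&\vdots&\vdots\\ 1&1&\cdots&1&1\\ \frac{2t}{s+t}&1&\cdots&1&\frac{2s}{s+t}\end{pmatrix}.$$

We know of no earlier proof of this conjecture. We solve the problem in every rank.

For a partition $\mathcal B$ of $\{1,\dots,n\}$, define $P_{\mathcal B}=(p_{ij})$ by
$$n^2p_{ij}=\begin{cases}\dfrac{ms}{s+(m-1)t}&\text{if $i=j$ lies in a block of size $m\ge2$,}\\[2mm] \dfrac{mt}{s+(m-1)t}&\text{if $i\ne j$ lie in the same block of size $m$,}\\[2mm] 1&\text{otherwise.}\end{cases}$$
Call $\mathcal B$ *balanced* if its block sizes differ by at most one.

**Theorem 1.** *Let $n\ge2$, $1\le r\le n$ and $0\le s<t$. The global maxima of $L_{s,t}$ on $\mathcal V_r$ are exactly the matrices $P_{\mathcal B}$, where $\mathcal B$ is a balanced partition with $n-r+1$ blocks.*

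For $r=2$ such a partition has one pair and $n-2$ singletons. Since the case $s=t$ is immediate, Conjecture 1 follows.

When $s>0$, dividing the table entrywise by $n^2P_{\mathcal B}$ gives the matrix with entries $t+(s-t)/m$ inside each block of size $m$ and $t$ between blocks. Thus the estimates are the duals, in the sense of Draisma and Rodriguez [3], of block matrices of the kind that solve the original problem.

We begin with a normalization from [11]. Let $J$ be the matrix of ones, and put
$$\beta=1-\frac st,\qquad \gamma=\frac{t-s}{t+s}=\frac{\beta}{2-\beta}.$$
Both lie in $(0,1]$. Call a real $n\times n$ matrix *admissible* if all its entries exceed $-1$, except that diagonal entries may equal $-1$ when $\beta=1$.

**Lemma 1.** *If $P$ maximizes $L_{s,t}$ on $\mathcal V_r$, then $n^2P=J+Y$, where $Y$ is admissible, has zero row and column sums, and has rank at most $r-1$.*

*Proof.* Admissibility follows from $L_{s,t}(P)\ge L_{s,t}(J/n^2)>0$. Let $\rho_i>0$ be the row sums of $P$. Dividing row $i$ by $n\rho_i$, for all $i$, keeps $P$ in $\mathcal V_r$ and multiplies the likelihood by $\prod_i(n\rho_i)^{-(s+(n-1)t)}$. By the AM–GM inequality this factor exceeds $1$ unless all $\rho_i=1/n$. The same applies to columns. The row space of $P$ therefore contains $\mathbf 1=(1,\dots,1)$. The row space of $Y$ is its projection onto $\mathbf 1^\perp$, and so has dimension one less. □

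Define
$$h(y)=y-\log(1+y),\qquad A(a)=a+(1-\beta)\log(1-a),$$
$$\eta(x)=x+(1-x)\log(1-x)=\sum_{j\ge2}\frac{x^j}{j(j-1)}.$$
The domain of $A$ is $a<1$, except that for $\beta=1$ we take $A(a)=a$ on $a\le1$. We use $0\log0=0$. For admissible $Y$ let
$$F(Y)=\sum_iA(-y_{ii})-\sum_{i\ne j}h(y_{ij}).$$
If $n^2P=J+Y$ for a probability matrix $P$, the linear terms cancel, and
$$L_{s,t}(P)=L_{s,t}(J/n^2)\exp\big(tF(Y)\big).$$

The matrix $Y_{\mathcal B}=n^2P_{\mathcal B}-J$ is block diagonal. It vanishes on singletons and equals $-\frac{\beta m}{m-\beta}(I_m-J_m/m)$ on a block of size $m\ge2$. If $\mathcal B$ has $k$ blocks, then $P_{\mathcal B}$ is a probability matrix of rank $n-k+1$, and substitution gives
$$F(Y_{\mathcal B})=n\eta(\beta)-\sum_{B\in\mathcal B}|B|^2\,\eta(\beta/|B|).\tag{1}$$

We will use two tangent line bounds:
$$h(y)\ge yz-h(-z)\qquad(z<1),\tag{2}$$
$$A(a)\le az+\eta(\beta)-A(z)\qquad(0\le z\le\beta).\tag{3}$$
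They are the inequality $\log w\le w-1$ for $w=(1+y)(1-z)$ and $w=(1-a)(1-z)/(1-\beta)$, respectively. For $\beta=1$, (3) says that $(1-a)(1-z)\ge0$. Equality holds in (2) only if $(1+y)(1-z)=1$.

## 3. Small Rank

This section proves Theorem 1 for $r-1\le n/2$. In this range a balanced partition consists of $r-1$ pairs and some singletons. Let
$$\psi(z)=(1+z)\log(1+z)+(1-z)\log(1-z)=\sum_{j\ge2\text{ even}}\frac{2z^j}{j(j-1)},$$
and put
$$g=2\big(A(\gamma)-h(\gamma)\big)=\frac{2\psi(\gamma)}{1+\gamma},\qquad \kappa=\beta\gamma=\frac{2\gamma^2}{1+\gamma}.$$
Then $g>\kappa>0$, and each pair contributes $g$ to $F(Y_{\mathcal B})$. We show that no matrix gains more than $g$ per unit of rank.

We attach two numbers to each row $y_i=(y_{i1},\dots,y_{in})$ of $Y$. If $y_{ii}\ge0$, set $q_i=\theta_i=0$. Otherwise, with the Euclidean norm, set
$$b_i^2=\min\Big\{\tfrac12\|y_i\|^2,\ \|y_i\|^2-\max_{j\ne i}y_{ij}^2\Big\},\qquad q_i=\frac{y_{ii}^2}{\|y_i\|^2},\qquad \theta_i=\min\Big\{1,\frac{y_{ii}^2}{b_i^2}\Big\},$$
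where $b_i>0$.

The first inequality of the next lemma is classical (cf. [4]). For the second we use the idea of Cohen et al. [1, Theorem 2] of reweighting vectors to cap their leverage scores.

**Lemma 2.** *If $Y$ has rank $d$, then $\sum_iq_i\le d$ and $\sum_i\theta_i\le2d$.*

*Proof.* Assume $d\ge1$ and write $y_{ij}=\langle x_i,v_j\rangle$ with $x_i,v_j\in\mathbb R^d$. For $\varepsilon>0$ and $\omega\in(0,1]^n$, put
$$M=\varepsilon I+\sum_j\omega_jv_jv_j^T,\qquad \sigma_j=\omega_jv_j^TM^{-1}v_j,\qquad S_i=x_i^TMx_i=\varepsilon\|x_i\|^2+\sum_j\omega_jy_{ij}^2.$$
Taking a trace gives $\sum_j\sigma_j\le d$, and the Cauchy–Schwarz inequality gives
$$\omega_jy_{ij}^2\le\sigma_jS_i.\tag{4}$$
Taking all $\omega_j=1$, setting $j=i$ in (4) and letting $\varepsilon\to0$ proves the first claim.

Now choose $\omega$ to minimize $\log\det M-\frac12\sum_j\log\omega_j$ on $(0,1]^n$. A minimum exists because $\det M\ge\varepsilon^d$. The partial derivative in $\omega_j$ is $(\sigma_j-\frac12)/\omega_j$. Hence $\sigma_j\le\frac12$, with equality if $\omega_j<1$.

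Fix $i$ with $y_{ii}<0$. We have $S_i\le\varepsilon\|x_i\|^2+\|y_i\|^2$. By (4) we also have, for each $j$,
$$S_i\le\varepsilon\|x_i\|^2+\|y_i\|^2-y_{ij}^2+\tfrac12S_i.$$
Together these give $S_i\le2b_i^2+2\varepsilon\|x_i\|^2$. If $\omega_i=1$, then $\sigma_i\ge y_{ii}^2/S_i$ by (4), and otherwise $\sigma_i=\frac12$. In both cases
$$2\sigma_i\ge\min\Big\{1,\frac{y_{ii}^2}{b_i^2+\varepsilon\|x_i\|^2}\Big\}.$$
Sum over these $i$ and let $\varepsilon\to0$. □

We next bound the contribution of a row to $F$ by a combination of $q_i$ and $\theta_i$. We start with rows having at most one nonzero entry off the diagonal.

**Lemma 3.** *For $a>0$ in the domain of $A$ and $\rho\ge0$,*
$$A(a)-h(\rho a)\le\frac{\kappa}{1+\rho^2}+\frac{g-\kappa}2,$$
*with equality only if $\rho=1$ and $a=\gamma$.*

*Proof.* Let $q=1/(1+\rho^2)$, $p=1-q$ and $x=\sqrt{pq}$, so that $\rho x=p$. Apply (2) with $z=\beta x$ and (3) with $z=\beta p$. The terms linear in $a$ cancel, leaving
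$$A(a)-h(\rho a)\le T(q):=\eta(\beta)-A(\beta p)+h(-\beta x).$$
The function $T$ is continuous on $[0,1]$, with $T(0)=0$ and $T(\frac12)=g/2$. For $0<q<1$,
$$T'(q)-\kappa=\beta^2(p-q)\left[\frac1{2(1-\beta x)}-\frac{1-\beta}{(2-\beta)(1-\beta p)}\right].$$

For $q\ge\frac12$ the bracket is at least $\frac12-\frac{2(1-\beta)}{(2-\beta)^2}>0$. So $T(q)-\kappa q$ is strictly decreasing on $[\frac12,1]$.

On $(0,\frac12)$ the bracket is strictly increasing, so $T'-\kappa$ has at most one zero there and can change sign only from negative to positive. On this interval $T(q)-\kappa q$ is therefore less than the larger of its endpoint values, which are $0$ and $(g-\kappa)/2>0$.

Thus $T(q)-\kappa q\le(g-\kappa)/2$, with equality only at $q=\frac12$. At that point, equality in (2) forces $a=\gamma$. □

The following inequality will reduce the remaining rows to Lemma 3. It does not involve $\beta$.

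**Lemma 4.** *Let $0<a\le1$, $N>1$ and $z=1-(1-a)^N$. Then*
$$a-h(a\sqrt N)-h(a\sqrt{N-1})<\frac{z-h(z)}N.$$

*Proof.* Fix $a$, and let $D(N)$ be the right side minus the left side. It is continuous for $N\ge1$ and $D(1)=0$, so it suffices to show $D'(N)>0$ for $N>1$. Put $x=Na$, $u=1/\sqrt N$ and $v=\sqrt{1-u^2}$. Since $z-h(z)=\log(1+z)$ and $dz/dN=-(1-z)\log(1-z)/N$, we find
$$2N^2D'(N)=\frac{x^2}{1+xu}+\frac{x^2}{1+xuv}-\frac{2\psi(z)}{1+z}.$$
We will prove that
$$\frac{1+z}{z^2}\left(\frac{x^2}{1+xu}+\frac{x^2}{1+xuv}\right)>2+(4\log2-2)\,\eta(z)\ge\frac{2\psi(z)}{z^2}.\tag{5}$$

The binomial series gives
$$x=\frac{1-(1-z)^{u^2}}{u^2}=z+\sum_{j\ge2}\frac{(1-u^2)(2-u^2)\cdots(j-1-u^2)}{j!}z^j\ge z+v^2\eta(z).$$
In particular $x\ge z$. Hence, for $0\le w\le1$,
$$\frac{1+z}{z^2}\cdot\frac{x^2}{1+xw}\ge\frac xz\cdot\frac{1+z}{1+zw}\ge\Big(1+\frac{v^2\eta(z)}z\Big)\Big(1+z\,\frac{1-w}{1+w}\Big).$$
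Let $R=\frac{1-u}{1+u}+\frac{1-uv}{1+uv}\ge0$. Because $0<\eta(z)\le z\le1$, the left side of (5) is at least
$$\Big(1+\frac{v^2\eta(z)}z\Big)(2+zR)\ge2+\big((1+v^2)(2+R)-2\big)\eta(z).$$
We have $\frac1{1+u}\ge\frac12+\frac{v^2}8$ and $uv\le v$. The tangent at $v=\frac14$ gives $\frac2{1+v}\ge\frac{48-32v}{25}$. Therefore
$$\begin{aligned}\tfrac12(1+v^2)(2+R)&=(1+v^2)\Big(\frac1{1+u}+\frac1{1+uv}\Big)\ge\frac12+\frac{5v^2}8+v-1+\frac2{1+v}\\&\ge\frac{71}{50}-\frac{7v}{25}+\frac{5v^2}8>1.388>2\log2.\end{aligned}$$
This proves the first inequality in (5).

For the second, compare the series
$$\frac{2\psi(z)}{z^2}-2=\sum_{j\ge4\text{ even}}\frac{4z^{j-2}}{j(j-1)}\qquad\text{and}\qquad(4\log2-2)\,\eta(z).$$
Both begin in degree $2$, and they agree at $z=1$. For $\ell\ge2$, the coefficients of degree greater than $\ell$ in the first series sum to at least
$$\sum_{j\ge\ell+4}\frac2{j(j-1)}=\frac2{\ell+3}\ge\frac{0.8}\ell.$$
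In the second series they sum to $(4\log2-2)/\ell<0.8/\ell$. The identity
$$\sum_j\alpha_jz^j=\sum_j\alpha_j-(1-z)\sum_{\ell\ge0}z^\ell\sum_{j>\ell}\alpha_j$$
now shows that the first series is at most the second on $[0,1]$. □

**Lemma 5.** *For admissible $Y$ and every $i$,*
$$F_i:=A(-y_{ii})-\sum_{j\ne i}h(y_{ij})\le\kappa q_i+\frac{g-\kappa}2\,\theta_i.$$
*Equality holds only if $y_i=0$ or $y_i=\gamma(e_j-e_i)$ for some $j\ne i$.*

*Proof.* If $y_{ii}\ge0$, then $F_i\le0$, with equality only for $y_i=0$. So let $a=-y_{ii}>0$, and drop the index from $b_i,q_i,\theta_i$.

We have $h(y)>h(|y|)$ for $-1<y<0$. The function $w\mapsto h(\sqrt w)$ vanishes at $0$ and is strictly concave, since its derivative is $1/(2+2\sqrt w)$. Hence for any family of numbers $w_j>-1$,
$$\sum_jh(w_j)\ge h\Big(\sqrt{\textstyle\sum_jw_j^2}\Big),\tag{6}$$
with equality only if all $w_j\ge0$ and at most one is nonzero.

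If $q\ge\frac12$, then $\theta=1$. The claim and its equality case follow from (6) and Lemma 3.

Suppose that $q<\frac12$. Then $a\le b$ and $\theta=a^2/b^2$. Define $\rho\ge1$ by $\|y_i\|^2=(1+\rho^2)b^2$, so that $q=\theta/(1+\rho^2)$. We claim that
$$\sum_{j\ne i}h(y_{ij})\ge h(\rho b)+h\big(\sqrt{b^2-a^2}\big).\tag{7}$$
If $\rho>1$, one off-diagonal entry has absolute value $\rho b$, and we apply (6) to the others. If $\rho=1$, the numbers $y_{ij}^2$ with $j\ne i$ are at most $b^2$ and have sum $2b^2-a^2$. They are then majorized by $(b^2,b^2-a^2,0,\dots,0)$, and (7) follows from concavity.

If $a=b$, then $\rho>1$, and (7) and Lemma 3 give strict inequality. Otherwise let $N=1/\theta>1$ and $z=1-(1-a)^N$. We show that
$$a-h(\rho b)-h\big(\sqrt{b^2-a^2}\big)<\theta\big(z-h(\rho z)\big).\tag{8}$$
For $\rho=1$ this is Lemma 4. With $a$ and $b$ fixed, the derivative in $\rho$ of the right side minus the left side is
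$$\rho\left(\frac{b^2}{1+\rho b}-\frac{\theta z^2}{1+\rho z}\right).$$
This is nonnegative when $z\le b$, because $w^2/(1+\rho w)$ is increasing. It is also nonnegative when $z>b$, because $z\le Na$ implies $\theta z^2\le b^2$. So (8) holds for all $\rho\ge1$.

If $\beta<1$, add $(1-\beta)\log(1-a)=\theta(1-\beta)\log(1-z)$ to both sides of (8). For every $\beta$, (7) and Lemma 3 now give
$$F_i<\theta\big(A(z)-h(\rho z)\big)\le\kappa q+\frac{g-\kappa}2\,\theta.\qquad\square$$

**Proposition 1.** *Every admissible $Y$ satisfies $F(Y)\le g\operatorname{rank}Y$. If equality holds and the column sums of $Y$ vanish, then $Y=Y_{\mathcal B}$ for a partition into $\operatorname{rank}Y$ pairs and some singletons.*

*Proof.* Let $d=\operatorname{rank}Y$. Lemmas 5 and 2 give $F(Y)\le\kappa d+(g-\kappa)d=gd$.

In the case of equality, every nonzero row is $\gamma(e_{j(i)}-e_i)$ with $j(i)\ne i$. Such a row has $q_i=\frac12$, and $\sum_iq_i=d$, so there are $2d$ nonzero rows. Since the column sums vanish, $i\mapsto j(i)$ permutes their indices. The rank of $Y$ is $2d$ minus the number of cycles of this permutation. So there are $d$ cycles, all of length two. □

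If $r-1\le n/2$, each balanced partition with $n-r+1$ blocks has $F(Y_{\mathcal B})=g(r-1)$. A maximum on $\mathcal V_r$ exists by compactness, so Lemma 1 and Proposition 1 prove Theorem 1 in this range.

## 4. Large Rank

Now suppose that $r-1>n/2$. Put $k=n-r+1$ and $m=\lfloor n/k\rfloor$, so that $m\ge2$. Here we work with the kernel of $Y$. The next lemma may be viewed as an inequality version of the duality in [3].

**Lemma 6.** *If $Y$ is admissible and $\Pi=(\pi_{ij})$ is an orthogonal projection with $Y\Pi=0$, then*
$$F(Y)\le n\eta(\beta)-F(-\beta\Pi).$$
*Equality implies $(1+y_{ij})(1-\beta\pi_{ij})=1$ for $i\ne j$.*

*Proof.* We have $0\le\pi_{ii}\le1$, and $|\pi_{ij}|\le\frac12$ for $i\ne j$. Apply (2) and (3) to the entries of $Y$ with $z=\beta\pi_{ij}$, and add. The linear terms sum to $-\beta\operatorname{tr}(Y\Pi)=0$. □

It remains to minimize $F(-\beta\Pi)$ over projections of rank $k$. For $\ell\ge0$ and $0\le x\le1$, let
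$$c_\ell=\frac{\beta^{\ell+2}}{(\ell+1)(\ell+2)},\qquad f(x)=\sum_{\ell\ge1}c_\ell x^\ell,\qquad \varphi(x)=\sum_{\ell=1}^4\frac{\ell+1}2c_\ell x^\ell.$$
Then $N^2\eta(\beta/N)=c_0+f(1/N)$, and
$$c_\ell\le\frac{6c_1}{(\ell+1)(\ell+2)}\qquad(\ell\ge1).\tag{9}$$
Put
$$\lambda_m=f\Big(\frac1m\Big)-f\Big(\frac1{m+1}\Big),\qquad \mu_m=f\Big(\frac1m\Big)+m\lambda_m.$$
The function $N\mapsto f(1/N)$ is decreasing and strictly convex. Hence $0<\lambda_m\le\lambda_2$, and for every integer $N\ge1$,
$$f(1/N)+N\lambda_m\ge\mu_m,\quad\text{with equality exactly for }N\in\{m,m+1\}.\tag{10}$$

The following scalar inequality is what forces integer block sizes.

**Lemma 7.** *Let $m\ge2$. For finitely many numbers $0<a_j\le w_j\le1$ with $\sum_ja_j=1$,*
$$\sum_ja_j\Big(f(w_j)+\varphi(w_j)-\varphi(a_j)+\frac{\lambda_m}{w_j}\Big)\ge\mu_m.$$
*Equality holds only if there are $N\in\{m,m+1\}$ terms and all $a_j=w_j=1/N$.*

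*Proof.* Write $\lambda=\lambda_m$ and $\mu=\mu_m$. Let $w_0$ minimize the strictly convex function $Q(w)=f(w)+\varphi(w)+\lambda/w$ on $(0,1]$. By (9),
$$\lambda\le\lambda_2=\sum_{\ell\ge1}c_\ell(2^{-\ell}-3^{-\ell})\le c_1\Big(\frac16+\frac5{72}+\frac3{40}\Big)<\frac8{25}c_1.$$
Thus $Q'(\frac25)\ge2c_1-\frac{25}4\lambda>0$, and $w_0<\frac25$.

Let $E(a)=af(a)$. Minimizing the $j$th summand over $w_j\in[a_j,1]$ gives $H(a_j)$, where
$$H(a)=\begin{cases}a\big(Q(w_0)-\varphi(a)\big),&0\le a\le w_0,\\ E(a)+\lambda,&w_0\le a\le1.\end{cases}$$
If $a_j\ge w_0$, the minimum is attained only at $w_j=a_j$. The function $H$ is continuous, strictly concave on $[0,w_0]$, and strictly convex on $[w_0,1]$.

Consider any minimizer of $\sum_jH(a_j)$ on the closed simplex. At most one of its coordinates lies in $(0,w_0)$. The coordinates in $[w_0,1]$ are all equal; let $N\ge1$ be their number. The minimum value is therefore
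$$G_N(\varepsilon)=NE\Big(\frac{1-\varepsilon}N\Big)+N\lambda+H(\varepsilon)$$
for some $\varepsilon\in[0,w_0)$. We have $G_N(0)=f(1/N)+N\lambda\ge\mu$ by (10). So the lemma, with its equality case, follows once we show that
$$G_N(\varepsilon)>\mu\qquad\text{for all }N\ge1\text{ and }0<\varepsilon<w_0.\tag{11}$$
At the other endpoint, the convexity of $E$ gives
$$G_N(w_0)\ge f\Big(\frac1{N+1}\Big)+(N+1)\lambda\ge\mu.$$
We will also use
$$G_N''(\varepsilon)=\frac1NE''\Big(\frac{1-\varepsilon}N\Big)-\big(\varepsilon\varphi(\varepsilon)\big)''.\tag{12}$$

*The case $N\ge3$.* By (9),
$$E''\Big(\frac13\Big)\le6c_1\sum_{\ell\ge1}\frac\ell{\ell+2}3^{1-\ell}\le6c_1\Big(\frac13+\frac12\Big)=5c_1.$$
Hence $G_N''\le\frac53c_1-2c_1<0$, and (11) follows from the endpoint bounds.

*The case $N=1$.* Since $1-\varepsilon>\frac35$ and $\lambda\le\lambda_2$,
$$G_1(\varepsilon)-G_2(\varepsilon)\ge\sum_{\ell\ge1}c_\ell\Big[\big(\tfrac35\big)^{\ell+1}(1-2^{-\ell})-(2^{-\ell}-3^{-\ell})\Big].$$
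Each bracket is positive. This is checked directly for $\ell\le3$, and for $\ell\ge4$ it follows from $\frac35\cdot\frac{15}{16}\cdot(\frac65)^4>1$. So this case reduces to $N=2$.

*The case $N=2$, $m=2$.* We first show that $G_2'(0)=Q(w_0)-E'(\frac12)$ is positive. We have
$$G_2'(0)\ge\sum_{\ell=1}^4c_\ell\delta_\ell-\sum_{\ell\ge5}c_\ell\frac{\ell+1}{2^\ell},\qquad \delta_\ell=\frac{\ell+3}2w_0^\ell+\frac{2^{-\ell}-3^{-\ell}}{w_0}-\frac{\ell+1}{2^\ell}.$$
The AM–GM inequality gives
$$\delta_\ell\ge(\ell+1)\left[\left(\frac{\ell+3}2\Big(\frac{2^{-\ell}-3^{-\ell}}\ell\Big)^\ell\right)^{1/(\ell+1)}-2^{-\ell}\right].$$
Thus $\delta_1>0.154$, $\delta_2>-0.063$, $\delta_3>-0.128$ and $\delta_4>-0.12$. By (9), the sum over $\ell\ge5$ is at most $6c_1/(7\cdot16)<0.054c_1$, and
$$\frac{G_2'(0)}{c_1}>0.154-\frac{0.063}2-\frac{3\cdot0.128}{10}-\frac{0.12}5-0.054>0.$$
By (12), $G_2'$ is strictly concave. Being positive at $0$, it vanishes at most once, and is negative afterwards. So on $(0,w_0)$ the function $G_2$ exceeds the smaller of its endpoint values. This proves (11), and completes the lemma for $m=2$.

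*The case $N=2$, $m>2$.* Let $\tau=\varepsilon/w_0\in(0,1)$, and write $G_2(\varepsilon)=C+(2+\tau)\lambda$, where
$$C=2E\Big(\frac{1-\varepsilon}2\Big)+\varepsilon\big(f(w_0)+\varphi(w_0)-\varphi(\varepsilon)\big).$$
Apply the lemma for $m=2$ to $a=(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon)$ and $w=(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,w_0)$. As $\varepsilon\ne w_0$, it gives $C+(2+\tau)\lambda_2>\mu_2$, that is, $C>(1-\tau)f(\frac12)+\tau f(\frac13)$. By (10),
$$G_2(\varepsilon)>(1-\tau)\big(f(\tfrac12)+2\lambda\big)+\tau\big(f(\tfrac13)+3\lambda\big)\ge\mu.\qquad\square$$

**Proposition 2.** *Let $\Pi$ be an $n\times n$ orthogonal projection of rank $k\ge1$, and suppose $m=\lfloor n/k\rfloor\ge2$. Then*
$$F(-\beta\Pi)\ge kc_0+k\mu_m-n\lambda_m.$$
*Equality holds only if $\Pi$ is block diagonal, with blocks $J_{|B|}/|B|$ indexed by a balanced partition with $k$ blocks.*

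*Proof.* Let $w_j=\pi_{jj}$, so that $\sum_i\pi_{ij}^2=w_j$ and $\sum_jw_j=k$. Use the series
$$A(\beta w)=\sum_{\ell\ge0}\beta^{\ell+2}\Big(\frac{w^{\ell+1}}{\ell+1}-\frac{w^{\ell+2}}{\ell+2}\Big),\qquad h(-z)=\sum_{\ell\ge0}\frac{z^{\ell+2}}{\ell+2},$$
of which the first remains valid at $\beta=w=1$. They give
$$F(-\beta\Pi)=\sum_{\ell\ge0}c_\ell T_\ell,\qquad T_\ell=(\ell+2)\sum_jw_j^{\ell+1}-(\ell+1)\sum_{i,j}\pi_{ij}^{\ell+2}.$$
In particular $T_0=k$.

From now on, double sums run over the pairs with $\pi_{ij}\ne0$. For these pairs set $a_{ij}=\pi_{ij}^2/w_i$. Then $0<a_{ij}\le w_j$, since $\Pi$ is positive semidefinite, and $\sum_ja_{ij}=1$ whenever $w_i>0$. For $\ell\ge1$ we have
$$\pi_{ij}^\ell\le(w_ia_{ij})^{\ell/2}\le\tfrac12(w_i^\ell+a_{ij}^\ell),\tag{13}$$
and by symmetry
$$\sum_{i,j}\pi_{ij}^2w_i^\ell=\sum_{i,j}\pi_{ij}^2w_j^\ell=\sum_jw_j^{\ell+1}.$$
It follows that
$$T_\ell\ge\sum_{i,j}\pi_{ij}^2\Big(w_j^\ell+\frac{\ell+1}2\big(w_j^\ell-a_{ij}^\ell\big)\Big).$$
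For $\ell\ge5$ we discard the nonnegative term containing $w_j^\ell-a_{ij}^\ell$. We also have
$$n\ge\#\{j:w_j>0\}=\sum_{i,j}\pi_{ij}^2/w_j.\tag{14}$$
Combining these bounds and applying Lemma 7 for each $i$ with $w_i>0$, we get
$$F(-\beta\Pi)-kc_0+n\lambda_m\ge\sum_{i,j}w_ia_{ij}\Big(f(w_j)+\varphi(w_j)-\varphi(a_{ij})+\frac{\lambda_m}{w_j}\Big)\ge k\mu_m.$$

Suppose equality holds. Then all $w_j>0$ by (14), and all $\pi_{ij}\ge0$ by (13) with $\ell=1$. By Lemma 7, row $i$ has $N_i\in\{m,m+1\}$ nonzero entries, and $a_{ij}=w_j=1/N_i$ at each of them, including $j=i$. So $\pi_{ij}\ne0$ implies $\pi_{ij}=w_i=w_j=1/N_i$. In that case $\|\Pi(e_i-e_j)\|^2=0$, and rows $i$ and $j$ coincide. Hence $\Pi$ is block diagonal with blocks $J_N/N$, where $N\in\{m,m+1\}$. The number of blocks is its rank $k$. □

We can now finish the proof of Theorem 1. By (1) and (10), every balanced partition $\mathcal B$ with $k$ blocks has
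$$F(Y_{\mathcal B})=n\eta(\beta)-(kc_0+k\mu_m-n\lambda_m).$$
Let $(J+Y)/n^2$ be a global maximum. By Lemma 1, $\operatorname{rank}Y\le n-k$, so there is an orthogonal projection $\Pi$ of rank $k$ with $Y\Pi=0$. Lemma 6 and Proposition 2 give $F(Y)\le F(Y_{\mathcal B})$. Thus each such $P_{\mathcal B}$ is a global maximum, and equality holds in both results.

Proposition 2 then identifies $\Pi$ with a balanced partition $\mathcal B'$. By Lemma 6, $Y$ and $Y_{\mathcal B'}$ agree off the diagonal. Both have zero row sums, so they are equal. This proves Theorem 1. □

## 5. Latent Class Models and Hadamard Matrices

The models $\mathcal M_2$ and $\mathcal V_2$ coincide. In higher rank the estimates in the two models can differ, as studied by Kubjas, Robeva and Sturmfels [8]. For our tables with $n\ge2(r-1)$, whether they differ is decided by a single threshold.

**Theorem 2.** *For each $r\ge2$ there is a number $\gamma_r\le1$ with the following property. If $n\ge2(r-1)$ and $0\le s<t$, then*
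$$\max_{\mathcal M_r}L_{s,t}=\max_{\mathcal V_r}L_{s,t}\quad\text{if and only if}\quad\frac{t-s}{t+s}\le\gamma_r,$$
*and in that case the two models have the same global maxima. Moreover:*

1. *$\gamma_r=1$ if and only if a Hadamard matrix of order $r$ exists;*
2. *$\gamma_r\ge\frac12$ for all $r$;*
3. *$\gamma_r\to1$ as $r\to\infty$.*

Part (3) uses a theorem of Craigen [2]: for every odd $p>1$ there is a Hadamard matrix of order $2^jp$ with $j=4\lceil\frac16\log_2\frac{p-1}2\rceil+2$. It also uses the reduction of a Hadamard matrix to a nearly flat orthogonal matrix, as in Jaming and Matolcsi [7].

*Proof.* Let $d=r-1$. Consider random vectors $\xi,\zeta$ with values in $[-1,1]^d$, on a probability space with $r$ points, such that
$$\mathbb E\xi=\mathbb E\zeta=0,\qquad \mathbb E\,\xi\zeta^T=\gamma I_d.\tag{15}$$
By compactness and scaling, the numbers $\gamma\ge0$ for which such vectors exist form an interval $[0,\gamma_r]$, with $\gamma_r\le1$.

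By Theorem 1, the global maxima on $\mathcal V_r$ are the simultaneous row and column permutations of the rank $r$ matrix $P$ given by
$$n^2P=\mathbf 1\mathbf 1^T-\gamma\sum_{b=1}^dv_bv_b^T,\qquad v_b=e_{2b-1}-e_{2b}.$$
We must show that $P\in\mathcal M_r$ exactly when (15) has a solution. Given a solution, the vectors
$$u=\mathbf 1+\sum_b\xi_bv_b,\qquad w=\mathbf 1-\sum_b\zeta_bv_b\tag{16}$$
are nonnegative and satisfy $\mathbb E\,uw^T=n^2P$. So $P\in\mathcal M_r$.

Conversely, if $P\in\mathcal M_r$, then $n^2P=\mathbb E\,uw^T$ on a space with $r$ points, for nonnegative vectors $u,w$ with coordinate sum $n$. Since $P$ is symmetric of rank exactly $r$, all values of $u$ and $w$ lie in its column space, which has the basis $\mathbf 1,v_1,\dots,v_d$. They therefore have the form (16) with $|\xi_b|,|\zeta_b|\le1$. Comparing coefficients gives (15).

To bound $\gamma_r$ from below, let $O=(o_{ij})_{0\le i,j\le d}$ be an orthogonal matrix with all $o_{i0}>0$, and let $C=\max_{i,j}|o_{ij}|/o_{i0}$. Give the point $i$ mass $o_{i0}^2$, and put $\xi_b(i)=\zeta_b(i)=o_{ib}/(Co_{i0})$. These vectors satisfy (15) with $\gamma=C^{-2}$. Hence
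$$\gamma_r\ge C^{-2}.\tag{17}$$

(1) A Hadamard matrix, scaled and signed so that it is orthogonal with positive first column, has $C=1$. The converse is the classical link between Hadamard matrices and pairwise independent signs. If (15) holds with $\gamma=1$, then $\xi=\zeta\in\{\pm1\}^d$ almost surely. Let $X$ be the $r\times r$ matrix with rows $(1,\xi(i)^T)$, and let $\Lambda$ be the diagonal matrix of point masses. Then $X^T\Lambda X=I$. So all masses are positive and $XX^T=\Lambda^{-1}$. Thus $X$ is a $\pm1$ matrix with orthogonal rows.

(2) Apply (17) to the discrete Hartley matrix
$$o_{ij}=\frac1{\sqrt r}\Big(\cos\frac{2\pi ij}r+\sin\frac{2\pi ij}r\Big),$$
which is orthogonal and has $C\le\sqrt2$.

(3) The order of a Hadamard matrix can be doubled. So Craigen's theorem gives one of order $2^jq$ for every positive integer $q$ with $2^j\ge64q^{2/3}$. Choose $j$ with $64r^{2/5}\le2^j<128r^{2/5}$, and take $q=\lceil r/2^j\rceil$. For large $r$ this yields a Hadamard matrix of order $N=r+\ell$ with $0\le\ell<128r^{2/5}$. If $\ell=0$, then $\gamma_r=1$.

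Otherwise divide the matrix by $\sqrt N$, and write the resulting orthogonal matrix as
$$W=\begin{pmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{pmatrix},$$
where $W_{11}$ is $\ell\times\ell$. The operator norm of $W_{11}$ is at most $\ell/\sqrt N=o(1)$, so for large $r$ we may set
$$O=W_{22}-W_{21}(I+W_{11})^{-1}W_{12}.$$
If $x\in\mathbb R^r$ and $y=-(I+W_{11})^{-1}W_{12}x$, then $W$ maps $(y,x)$ to $(-y,Ox)$. Hence $O$ is orthogonal. Each entry of $O-W_{22}$ has absolute value at most
$$\frac{\ell/N}{1-\ell/\sqrt N}=o(N^{-1/2}).$$
So $|o_{ij}|=(1+o(1))N^{-1/2}$ uniformly in $i$ and $j$. After changing the signs of rows, (17) applies with $C=1+o(1)$. □

For $n\ge2(r-1)$, Theorems 1 and 2 therefore give all latent class estimates when $\frac13\le s/t<1$. They do so for any fixed ratio $0<s/t<1$ once $r$ is large. Taking $s=0$ and $t=1$ gives the following.

**Corollary 1.** *Let $r\ge2$ and $n\ge2(r-1)$. Every $P\in\mathcal M_r$ satisfies*
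$$\prod_{i\ne j}n^2p_{ij}\le4^{\,r-1},$$
*and the bound is attained in $\mathcal M_r$ if and only if a Hadamard matrix of order $r$ exists.*

We have not determined the maximum on $\mathcal M_r$ when $\gamma>\gamma_r$, or in general when $n<2(r-1)$. By Corollary 1, the statement that the bound above is attained for every $r$ divisible by $4$ is equivalent to the Hadamard conjecture.
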